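# REGULARIZATION AND ACYCLIC SOLUTION SETS FOR AFFINE VARIATIONAL INEQUALITY CONSTRAINTS OVER POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Xu treat stochastic programs whose second stage has several solutions by regularizing a nonsmooth equation, and they construct a regularization for $P_0$-variational inequalities over boxes. We ask which affine variational inequalities over a general bounded polyhedron can be regularized. A necessary condition is that the matrix have a nonnegative determinant on every face. We prove that this condition holds if and only if the solution set is connected for every right-hand side, and if and only if it is always acyclic. This is a degenerate counterpart, for polytopes, of Robinson's homeomorphism theorem. It cannot be obtained by perturbing the matrix: in $\mathbb{R}^4$ there is a matrix with nonnegative face determinants that is not a limit of matrices with positive ones. We deduce that the same condition is necessary and sufficient for regularizing all constraints whose right-hand side moves along a line as the decision and the random vector vary. Regularization for more general right-hand sides is left open.

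**Key words.** regularization methods, affine variational inequality, normal map, $P_0$-matrix, acyclic solution set, stochastic mathematical programs with equilibrium constraints

**AMS subject classifications.** 90C33, 90C31, 90C15, 49J40

## 1. Introduction.

We are concerned with two stage problems of the form

$$\min_{x\in\mathcal X}\ \mathbb E\,[f(x,z(x,\xi),\xi)], \tag{1}$$

in which $\xi$ is a random vector with values in $\Xi$ and $z(x,\xi)$ is a measurable selection from the solutions of the variational inequality

$$z\in\Upsilon,\qquad (Mz-q(x,\xi))^T(z'-z)\ge 0\quad\forall z'\in\Upsilon. \tag{2}$$

Here $M$ is an $n\times n$ matrix and $\Upsilon\subset\mathbb R^n$ is a polytope, that is, a bounded convex polyhedron. By passing to its affine hull, we assume that $\Upsilon$ has nonempty interior. With $\Pi_\Upsilon$ denoting the Euclidean projection, (2) is equivalent to

$$H(x,y,\xi):=G(y)-q(x,\xi)=0,\qquad G(y):=M\Pi_\Upsilon(y)+y-\Pi_\Upsilon(y). \tag{3}$$

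When an equation such as (3) has several solutions, Meng and Xu [13] replace $H$ by a *regularization*: a family of uniquely solvable equations that approaches $H$ together with its generalized Jacobian. They point out that some functions have no regularization, and they construct one when $\Upsilon$ is a box and the mapping is a $P_0$-function. A single shared capacity constraint among the followers destroys the box structure. It is therefore natural to ask which pairs $(\Upsilon,M)$ can be regularized, and what their sets of equilibria look like.

There is an obvious candidate for the answer. Compress $M$ to the subspace parallel to a face of $\Upsilon$ and take the determinant. For a box, these *face determinants* are the principal minors. If one of them is negative, then (2) has several regular solutions for some right-hand side, and no small perturbation removes them. The question is what happens when they are all nonnegative.

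The case of positive face determinants is well understood. Robinson [16] proved that it is exactly the case in which $G$ is a homeomorphism; see also Ralph [14]. Dontchev and Rockafellar [4] and Ioffe [10] developed the associated stability theory. Ma and Sun [12] recently extended the equivalence of the Aubin property and strong regularity beyond polyhedra. These results concern locally unique solutions.

For nonunique solutions of nonmonotone problems, the closest results are for $P_0$-functions on orthants, boxes, and other Cartesian products. Bounded solution sets are then connected; see Facchinei [6], Gowda and Sznajder [9], Ravindran and Gowda [15], and the book [8]. That theory rests on the unique solvability of the Tikhonov perturbation [7]. On a general polytope this argument is unavailable, since it can happen that no small perturbation of $M$ gives a homeomorphism (Example 5.1). Degree theory does not suffice either, since a piecewise affine map of degree one with nonnegative determinants can have disconnected fibers (Example 5.2). To our knowledge, even connectedness has not been established under the determinant condition alone.

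This paper makes two contributions. First, we show that on every polytope, nonnegativity of the face determinants is equivalent to connectedness of all solution sets, and also to their acyclicity (Theorem 3.4). Second, we use this to show that the same condition is equivalent to the existence of a regularization, in the full sense of [13], for all right-hand sides of the form

$$q(x,\xi)=q_0+t(x,\xi)\,d, \tag{4}$$

where $d\neq0$ and $t$ is a continuously differentiable scalar function (Theorem 4.3). The right-hand sides in both examples of [13] have this form, with $t=x+\xi$. We do not prove that a regularization exists for a general $q(x,\xi)$, or that the solution sets are contractible.

Section 2 collects the tools. Section 3 proves the theorem on solution sets, and section 4 constructs the regularization. Section 5 gives examples that mark the limits of the results.

## 2. Preliminaries and a determinant condition.

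We write $\mathcal B(w,\delta)$ for the closed ball with center $w$ and radius $\delta$, ri for the relative interior, and adj for the adjugate. Gradients are row vectors. The normal cone of $\Upsilon$ at $z$ is $\mathcal N(z)$. As in [13], $\pi_x\partial$ and $\pi_y\partial$ denote the blocks of the Clarke generalized Jacobian [2] that correspond to $x$ and $y$.

**2.1. Preliminaries.** Let $\check H^*$ denote Čech cohomology with integer coefficients, and $\check H_c^*$ its version with compact supports. A set is *acyclic* if it has the cohomology $\check H^*$ of a point. Such a set is nonempty and connected. We use the following standard facts; see [1] or [11, Chapter II].

LEMMA 2.1. *Let $X$ and $Y$ be locally compact subsets of Euclidean spaces, and let $g:X\to Y$ be continuous.*

(i) (Vietoris–Begle) *If $g$ is proper and all its fibers are acyclic, then $g$ induces isomorphisms in $\check H^*$ and in $\check H^*_c$.*

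(ii) (Leray) *If $\check H_c^*$ vanishes on every fiber of $g$, then $\check H_c^*(X)=0$. In particular, $\check H_c^*$ vanishes on the product of a locally compact set and a half-open interval.*

(iii) *If $A\subset X$ is closed and $\check H_c^*(X\setminus A)=0$, then $\check H_c^*(X)\cong\check H_c^*(A)$.*

(iv) (Tautness) *A compact subset of $X$ with a basis of acyclic neighborhoods is acyclic.*

(v) (Mayer–Vietoris) *Let $X$ be acyclic and the union of closed subsets $X_1,X_2$. Then $X_1\cap X_2$ is acyclic if and only if both $X_1$ and $X_2$ are.*

**2.2. The determinant condition.** For $q\in\mathbb R^n$, let

$$S(q):=\{z\in\Upsilon: q-Mz\in\mathcal N(z)\}$$

be the solution set of (2). The projection $\Pi_\Upsilon$ maps $G^{-1}(q)$ homeomorphically onto $S(q)$, with inverse $z\mapsto z+q-Mz$. Since $G(y)-y$ is bounded, $G$ is proper and has degree one. In particular, it is onto.

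Faces of $\Upsilon$ are nonempty and include $\Upsilon$ itself. For a face $E$, let $L_E$ be the parallel subspace, $P_E$ the orthogonal projector onto $L_E$, and $N_E$ the normal cone at the points of $\operatorname{ri}E$. The cone $N_E$ contains no line and spans $L_E^\perp$.

The sets $E+N_E$ are the $n$-dimensional cells of a finite polyhedral subdivision of $\mathbb R^n$, called the normal manifold [16]. On $E+N_E$ the map $G$ is affine, with Jacobian and determinant

$$J_E:=MP_E+I-P_E,\qquad \delta_E:=\det J_E=\det\big(P_EM|_{L_E}\big).$$

For a vertex, $\delta_E=1$.

DEFINITION 2.2. *The matrix $M$ is a* $P_0$-matrix on $\Upsilon$ *if $\delta_E\ge0$ for every face $E$ of $\Upsilon$.*

For a cell $\sigma$ of the normal manifold, of any dimension, let $A_\sigma$ be the affine hull of $G(\sigma)$. Let $\mathcal A$ be the union of those $A_\sigma$ that differ from $\mathbb R^n$. The next lemma is the usual degree count.

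LEMMA 2.3. *If $M$ is a $P_0$-matrix on $\Upsilon$, then $S(q)$ is a singleton for every $q\notin\mathcal A$. Otherwise there is a nonempty open set of $q$ for which $G^{-1}(q)$ is finite, has at least three points, and lies in the interiors of cells with $\delta_E\ne0$.*

*Proof.* For $q\notin\mathcal A$, each point of $G^{-1}(q)$ is interior to a cell $E+N_E$ with $\delta_E\neq0$. There are finitely many such points, and the signs of their determinants sum to $1$. This gives the first statement. If $\delta_E<0$, the second statement holds on $G(\operatorname{int}(E+N_E))\setminus\mathcal A$. ∎

## 3. Structure of the solution sets.

We prove acyclicity by induction on the dimension. The argument depends on whether $q$ lies outside the polytope $M\Upsilon$, in its interior, or on its boundary.

**3.1. Right-hand sides outside $M\Upsilon$.** A sum of functions, each constant in some direction, is annihilated by the product of the corresponding difference operators; see, e.g., [3]. We use a cohomological version of this idea. Half-open intervals play the part of differences, as they do in the theory of constructible sheaves [11]. For a face $E$, let $S_E(q)$ be the solution set of (2) with $E$ in place of $\Upsilon$.

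LEMMA 3.1. *Let $n\ge1$, and suppose that $S_E(q)$ is acyclic for every facet $E$ and every $q\in\mathbb R^n$. Then $S(q)$ is acyclic for every $q\notin M\Upsilon$.*

*Proof.* Let $E_1,\dots,E_p$ be the facets, with unit normals $a_1,\dots,a_p$. Let $O_i$ be the set of vectors $w$ such that all maximizers of $w^Tz$ over $\Upsilon$ lie in $E_i$. The sets $O_i$ are open cones that cover $\mathbb R^n\setminus\{0\}$. By compactness of the unit sphere, there is $\rho>0$ such that

$$\text{for every } w\ne0,\ \ \mathcal B(w,\rho\|w\|)\subset O_i\ \text{ for some } i. \tag{5}$$

For $w\in O_i$ and $z\in\Upsilon$ we have

$$w\in\mathcal N(z)\iff z\in\operatorname*{arg\,max}_{z'\in E_i}\,w^Tz'. \tag{6}$$

The right side of (6) does not change when a multiple of $a_i$ is added to $w$.

*Step* 1. Let $\|q\|$ be large. By (5), all the vectors $q-Mz$, $z\in\Upsilon$, lie in one $O_i$. By (6), $S(q)=S_{E_i}(q)$. Hence $S(q)$ is acyclic for all $q$ outside a bounded set.

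*Step* 2. Let $U$ be a closed half-space at distance $\eta>0$ from $M\Upsilon$. Every point outside $M\Upsilon$ lies in such a half-space. Choose the signs of the $a_i$ so that $U+\mathbb R_+a_i\subset U$, and put $\varepsilon:=\rho\eta/p$. For $0\le j\le p$ and intervals $I_1,\dots,I_j\subset[0,\varepsilon]$, define

$$T(q;I_1,\dots,I_j):=\Big\{(z,s)\in\Upsilon\times I_1\times\dots\times I_j:\ z\in S\Big(q+\sum_{l\le j}s_la_l\Big)\Big\}.$$

This set is closed in $\Upsilon\times I_1\times\dots\times I_j$, so it is locally compact. For $j=0$ it is $S(q)$. For $1\le j\le p$, consider the statement

$$\check H_c^*\big(T(q;I_1,\dots,I_j)\big)=0\quad\text{for all } q\in U \text{ and } I_1,\dots,I_j\in\{[0,\varepsilon),(0,\varepsilon]\}. \tag{7}$$

We first prove (7) for $j=p$. Fix $z\in\Upsilon$. Since $\|q-Mz\|\ge\eta$, (5) shows that all the vectors $q-Mz+\sum_l s_la_l$ lie in one $O_i$. By (6), whether $(z,s)$ belongs to $T$ does not depend on $s_i$. The fiber of $T$ over $z$ is therefore a product, possibly empty, with $I_i$ as a factor. Applying Lemma 2.1(ii) to this product and then to the projection $T\to\Upsilon$ gives (7).

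*Step* 3. Suppose that (7) holds for some $j\ge1$. Fix $q\in U$ and a list $\mathbf I=(I_1,\dots,I_{j-1})$ of intervals as in (7).

In $T(q;\mathbf I,[0,\varepsilon])$, the closed subsets $s_j=0$ and $s_j=\varepsilon$ are copies of $T(q;\mathbf I)$ and $T(q+\varepsilon a_j;\mathbf I)$. By (7), $\check H^*_c$ vanishes on the complement of each of them. By Lemma 2.1(iii), these two subsets have isomorphic $\check H^*_c$. Repeating the argument gives

$$\check H_c^*\big(T(q;\mathbf I)\big)\cong\check H_c^*\big(T(q+\nu\varepsilon a_j;\mathbf I)\big),\qquad \nu=1,2,\dots.$$

For large $\nu$, Step 1 shows that the proper projection of $T(q+\nu\varepsilon a_j;\mathbf I)$ onto $I_1\times\dots\times I_{j-1}$ has acyclic fibers. Lemma 2.1(i) yields

$$\check H_c^*\big(T(q;\mathbf I)\big)\cong\check H^*_c(I_1\times\dots\times I_{j-1}).$$

If $j\ge2$, the right side vanishes, so (7) holds for $j-1$. We can thus descend to $j=1$. The right side is then the cohomology of a point, and the left side is that of the compact set $S(q)$. ∎

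**3.2. Right-hand sides in the interior of $M\Upsilon$.** This case occurs only for nonsingular $M$. Lemma 2.3 does not settle it, because it says nothing about solutions in cells with $\delta_E=0$.

LEMMA 3.2. *Let $M$ be a nonsingular $P_0$-matrix on $\Upsilon$, and let $z_0\in\operatorname{int}\Upsilon$. Then $S(Mz_0)=\{z_0\}$.*

*Proof.* For a proper face $E$, put

$$W_E:=\{w\in N_E:\ a^TM^{-1}w<0\ \ \forall a\in N_E\setminus\{0\}\}.$$

Suppose that $z\in S(Mz_0)$ and $z\ne z_0$. Then $w=M(z_0-z)$ is a nonzero element of $\mathcal N(z)$, so $z\in\operatorname{ri}E$ for a proper face $E$. Since $z_0$ is interior, $w\in W_E$.

Now choose a proper face $E$ of largest dimension with $W_E\neq\emptyset$. A point of $W_E$ on the relative boundary of $N_E$ would be a nonzero element of $N_{E'}$ for a strictly larger face $E'$. That face would be proper, and the point would belong to $W_{E'}$. Hence

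$$W_E\subset\operatorname{ri}N_E. \tag{8}$$

Fix $w\in W_E$. If $\delta_E=0$, there is $v\in L_E$ with $0\ne Mv\in L_E^\perp$. Adding a multiple of $Mv$ to $w$ does not change $a^TM^{-1}w$ for $a\in N_E$. Since $N_E$ contains no line, $w+\mathbb RMv$ meets its relative boundary. This contradicts (8), so $\delta_E>0$.

Take $z_1\in\operatorname{ri}E$ and a small $\tau>0$. The point $z_1+\tau M^{-1}w$ is interior to $\Upsilon$, and by (8) the point $z_1+\tau w$ is interior to $E+N_E$. At these two distinct points $G$ is a local homeomorphism and takes the same value $Mz_1+\tau w$. Thus $S(q)$ has at least two elements for all $q$ in an open set, contrary to Lemma 2.3. ∎

**3.3. Right-hand sides on a supporting hyperplane.** The next lemma passes acyclicity from the two sides of a hyperplane to the hyperplane itself. Example 5.2 shows that this fails for general piecewise affine maps.

LEMMA 3.3. *Let $h\neq0$ satisfy $h^TMh\ge0$, let $q\in\mathbb R^n$, and put $c:=h^Tq$. Suppose that $S(q')$ is acyclic whenever $h^Tq'>c$, and also for all $q'$ near $q$ with $h^Tq'<c$. Then $S(q)$ is acyclic.*

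*Proof.* *Step* 1. Put

$$u:=M^Th,\qquad r:=h+u,\qquad \ell(y):=h^TG(y)-c.$$

On $E+N_E$ we have $\nabla\ell=g_E^T$, where $g_E:=P_Eu+(I-P_E)h$. Direct multiplication gives

$$g_E^Tr=\|P_Eu\|^2+\|(I-P_E)h\|^2+h^TMh. \tag{9}$$

So for each $E$, either $g_E=0$ or $g_E^Tr>0$. There are finitely many cells, and hence $\ell$ is nondecreasing in every direction close to $r$. Moreover, $\ell(y)-h^Ty$ is bounded and $h^Tr>0$. Consequently, for each $v\in r^\perp$,

$$\{\tau:\ell(v+\tau r)=0\}=[\beta(v),\alpha(v)]$$

is a nonempty compact interval, with $\ell<0$ before it and $\ell>0$ after it.

Monotonicity in the directions near $r$ provides a constant $C$ such that $\ell(v'+\tau'r)\ge\ell(v+\tau r)$ whenever $\tau'-\tau\ge C\|v'-v\|$. It follows that $\alpha$ and $\beta$ are Lipschitz continuous.

If $h^TMh>0$, then $\alpha=\beta$ by (9), and we put $b:=0$. If $h^TMh=0$, we put $b:=Mh+u$. On a cell with $g_E^Tr=0$, (9) gives $P_Eu=0$ and $P_Eh=h$, and hence $J_Er=b$. In both cases $h^Tb=0$, and

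$$G(v+\tau r)=G_+(v)+(\tau-\alpha(v))\,b\qquad\text{for }\beta(v)\le\tau\le\alpha(v), \tag{10}$$

where $G_+(v):=G(v+\alpha(v)r)$. We also put $G_-(v):=G(v+\beta(v)r)$. Both maps are proper.

*Step* 2. We show that $G_+^{-1}(q')$ is acyclic whenever $h^Tq'=c$. The set

$$\Gamma_+:=\{v+\tau r:\ v\in r^\perp,\ \tau\ge\alpha(v)\}$$

is homeomorphic to a closed half-space. Let $D$ be an open ball centered at $q'$. Then $\Gamma_+\cap G^{-1}(D)$ is a manifold with boundary, whose interior is the preimage under $G$ of the open half-ball $\{q''\in D:h^Tq''>c\}$.

This preimage is acyclic by Lemma 2.1(i). A manifold with boundary is homotopy equivalent to its interior, so $\Gamma_+\cap G^{-1}(D)$ is acyclic. Since $G$ is proper, these sets form a basis of neighborhoods of $\Gamma_+\cap G^{-1}(q')$ in $\Gamma_+$. The latter set is a copy of $G_+^{-1}(q')$, and Lemma 2.1(iv) applies.

The same argument on $\{\tau\le\beta(v)\}$, with small balls centered at $q$, shows that $G_-^{-1}(q)$ is acyclic.

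*Step* 3. Extend the right side of (10) to all $\tau$, and let

$$X:=\{(v,\tau)\in r^\perp\times\mathbb R:\ G_+(v)+(\tau-\alpha(v))\,b=q\}.$$

The function $\tau-\alpha(v)$ is proper on $X$. Its fiber over $s\in\mathbb R$ is a copy of $G_+^{-1}(q-sb)$, which is acyclic by Step 2. By Lemma 2.1(i), both $X$ and $X_1:=X\cap\{\tau\le\alpha(v)\}$ are acyclic.

By (10), the set $X\cap\{\tau=\beta(v)\}$ is a copy of $G_-^{-1}(q)$, so it is acyclic. Cutting $X$ along this set and using Lemma 2.1(v), we find that $X_2:=X\cap\{\tau\ge\beta(v)\}$ is acyclic.

Finally, $X=X_1\cup X_2$ because $\beta\le\alpha$. Hence $X_1\cap X_2$ is acyclic, again by Lemma 2.1(v). By (10), this intersection is a copy of $G^{-1}(q)$. ∎

**3.4. The characterization.** We can now assemble the three cases.

THEOREM 3.4. *Let $\Upsilon\subset\mathbb R^n$ be a polytope with nonempty interior, and let $M\in\mathbb R^{n\times n}$. The following statements are equivalent:*

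(i) *$M$ is a $P_0$-matrix on $\Upsilon$;*

(ii) *$S(q)$ is a singleton for almost every $q$;*

(iii) *$S(q)$ is connected for every $q$;*

(iv) *$S(q)$ is acyclic for every $q$.*

*Proof.* By Lemma 2.3, (i) and (ii) are equivalent, and (iii) implies (i). Clearly (iv) implies (iii). We prove that (i) implies (iv) by induction on $n$, the case $n=0$ being trivial.

After a translation, the problem on a facet $E$ is a problem in $L_E$ with matrix $P_EM|_{L_E}$. Its face determinants are among those of $M$. The induction hypothesis and Lemma 3.1 therefore show that $S(q)$ is acyclic for $q\notin M\Upsilon$.

Suppose that $M$ is singular. Choose $h\ne0$ with $M^Th=0$. Then $M\Upsilon\subset h^\perp$ and $h^TMh=0$, so Lemma 3.3 applies at every $q\in M\Upsilon$.

Suppose that $M$ is nonsingular, and let $B$ be the set of $q$ for which $S(q)$ is not acyclic. Assume that $B\neq\emptyset$. Choose a face $E$ of largest dimension such that $M(\operatorname{ri}E)$ contains a point $q\in B$. By Lemma 3.2, $E$ is a proper face. Every point of $M\Upsilon$ near $q$ lies in $M(\operatorname{ri}E'')$ for some face $E''\supset E$. By the choice of $E$, all points of $B$ near $q$ therefore lie in $ME$.

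Let $E'\supset E$ be a facet with outer unit normal $a$, and put $h:=M^{-T}a$. By Cramer's rule,

$$h^TMh=a^TM^{-1}a=\delta_{E'}/\det M\ge0.$$

We have $h^Tq'\le h^Tq$ for all $q'\in M\Upsilon$, with equality on $ME$. Thus Lemma 3.3 applies and shows that $q\notin B$, a contradiction. ∎

COROLLARY 3.5. *Let $M$ be a $P_0$-matrix on the polytope $\Upsilon$. For every $q$, an isolated solution of* (2) *is the only solution.*

*Proof.* A connected set with an isolated point is a singleton. ∎

If all $\delta_E$ are positive, then every $S(q)$ is finite, and Corollary 3.5 returns Robinson's uniqueness theorem for polytopes.

## 4. A regularization scheme.

We return to the stochastic constraint (3), with nonempty compact sets $\mathcal X$ and $\Xi$. The following notion is [13, Definition 2.1].

DEFINITION 4.1. *A* regularization *of $H$ is a continuous map $R:\mathcal X\times\mathbb R^n\times\Xi\times[0,\mu_0]\to\mathbb R^n$, where $\mu_0>0$, with these properties:*

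(i) *$R=H$ at $\mu=0$;*

(ii) *$R$ is locally Lipschitz continuous and piecewise smooth;*

(iii) *at each $(x,y,\xi)$, the outer limits of $\pi_x\partial R$ and $\pi_y\partial R$ as $\mu\downarrow0$ are contained in $\pi_x\partial H$ and $\pi_y\partial H$, respectively;*

(iv) *for $0<\mu<\mu_0$, the equation $R=0$ has a unique solution $\tilde y(x,\xi,\mu)$, and $\tilde y$ is locally Lipschitz continuous.*

Let $q(x,\xi)$ have the form (4). Choose $\gamma\in\mathbb R^n$ parallel to none of the proper affine subspaces among the sets $A_\sigma$ and $A_\sigma+\mathbb Rd$. There is then $\mu_0>0$ such that, for $0<\mu<\mu_0$, the line

$$\Lambda_\mu:=q_0+\mu\gamma+\mathbb Rd$$

meets $G(\sigma)$ only if $A_\sigma+\mathbb Rd=\mathbb R^n$. Put

$$C_\mu:=G^{-1}(\Lambda_\mu),\qquad \zeta_E:=\operatorname{adj}(J_E)\,d,\qquad\text{so that}\quad J_E\zeta_E=\delta_Ed.$$

The local description of $C_\mu$ below is that of Eaves and Scarf [5]. Theorem 3.4 supplies the global fact that $C_\mu$ has no closed loop.

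LEMMA 4.2. *Let $M$ be a $P_0$-matrix on $\Upsilon$, and let $0<\mu<\mu_0$.*

(i) *The set $C_\mu$ is a polygonal curve homeomorphic to $\mathbb R$. It meets no cell of dimension less than $n-1$, and the vectors $\zeta_E$ are consistently oriented tangents to it.*

(ii) *There is a smooth function $\psi$ with compact support such that, for all $\mu'$ near $\mu$,*

$$\nabla\psi(y)\,\zeta_E>0\qquad\text{whenever }\delta_E=0\text{ and }y\in C_{\mu'}\cap(E+N_E). \tag{11}$$

*Proof.* Part (i). A cell $\sigma$ that meets $C_\mu$ satisfies $A_\sigma+\mathbb Rd=\mathbb R^n$, so $\dim\sigma\ge n-1$. If $\sigma=E+N_E$, then $[J_E\ \ d]$ has rank $n$. Hence $\zeta_E\ne0$, and $C_\mu\cap\sigma$ lies on a line parallel to $\zeta_E$.

Now let $\sigma$ be an $(n-1)$-dimensional cell that meets $C_\mu$. Let $a$ be its normal, and let $E+N_E$ and $E'+N_{E'}$ be the two adjacent cells. The affine map induced by $G$ from the affine hull of $\sigma$ to $\mathbb R^n/\mathbb Rd$ is bijective, so $a^T\zeta_E\ne0$. By continuity of $G$, every row of $J_{E'}-J_E$ is a multiple of $a^T$. Therefore

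$$a^T\zeta_E=-\det\begin{pmatrix}J_E&d\\a^T&0\end{pmatrix}=-\det\begin{pmatrix}J_{E'}&d\\a^T&0\end{pmatrix}=a^T\zeta_{E'}. \tag{12}$$

So $C_\mu$ is a polygonal one-dimensional manifold without boundary, oriented by the $\zeta_E$. By Theorem 3.4 and Lemma 2.1(i), applied to $G:C_\mu\to\Lambda_\mu$, it is acyclic. Hence it is homeomorphic to $\mathbb R$.

Part (ii). Let $s$ be the oriented arc length on $C_\mu$. By (12), the two unit tangents at a corner are equal or linearly independent. Near each point of $C_\mu$, the function $s$ is therefore the restriction of an affine function on $\mathbb R^n$.

The map $G$ is constant on each piece of $C_\mu$ with $\delta_E=0$, so these pieces lie in a compact subarc. A partition of unity gives a smooth, compactly supported $\psi$ that agrees with $s$ on a neighborhood of this subarc in $C_\mu$. This proves (11) for $\mu'=\mu$.

If (11) failed for $\mu'$ arbitrarily close to $\mu$, it would fail for one fixed $E$ at points $y_l\in C_{\mu_l}\cap(E+N_E)$ with $\mu_l\to\mu$. The points $G(y_l)$ are the intersections of $\Lambda_{\mu_l}$ with a fixed hyperplane transversal to $d$, so they are bounded. Since $G$ is proper, the $y_l$ have an accumulation point. That point contradicts (11) for $\mu'=\mu$. ∎

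THEOREM 4.3. *Let $\Upsilon\subset\mathbb R^n$ be a polytope with nonempty interior. The following statements are equivalent:*

(i) *$M$ is a $P_0$-matrix on $\Upsilon$;*

(ii) *the function $H$ in* (3) *has a regularization for every right-hand side of the form* (4).

*When they hold, the regularization can be taken to be*

$$R(x,y,\xi,\mu)=H(x,y,\xi)-\mu\gamma+\Psi(y,\mu)\,d \tag{13}$$

*with a continuously differentiable scalar function $\Psi$. Moreover, $\pi_y\partial R$ is nonsingular at $\tilde y(x,\xi,\mu)$ for $0<\mu<\mu_0$, and $\lim_{\mu\downarrow0}\tilde y(x,\xi,\mu)$ exists for every $(x,\xi)$.*

*Proof.* Suppose that (i) fails. Take $t\equiv0$ and $q_0$ in the open set of Lemma 2.3. Then $H(x,\cdot,\xi)$ has at least three zeros of local degree $\pm1$. Every continuous $R$ that equals $H$ at $\mu=0$ has a zero near each of them for small $\mu$. So (ii) fails.

Suppose that (i) holds. By Lemma 4.2(ii), there are a locally finite smooth partition of unity $\{\chi_j\}$ on $(0,\mu_0)$, with compact supports, and functions $\psi_j$ that satisfy (11) for all $\mu'\in\operatorname{supp}\chi_j$. Choose $\eta>0$ such that $\eta\|\zeta_E\|<\delta_E$ whenever $\delta_E>0$. Define

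$$\Psi(y,\mu):=\sum_j\varepsilon_j\chi_j(\mu)\psi_j(y),$$

where the $\varepsilon_j>0$ are so small that the $C^1$-norms of the terms have sum less than $\eta$.

Then $\Psi$ is bounded, continuously differentiable on $\mathbb R^{n+1}$, and zero for $\mu\le0$. Each term vanishes for small $\mu$, so as $\mu\downarrow0$,

$$\sup_y\|\nabla\Psi(y,\mu)\|\to0,\qquad \sup_y|\Psi(y,\mu)|=o(\mu). \tag{14}$$

Hence (13) satisfies parts (i)–(iii) of Definition 4.1.

Fix $0<\mu<\mu_0$. By (11) and the choice of $\eta$,

$$\det\big(J_E+d\,\nabla_y\Psi(y,\mu)\big)=\delta_E+\nabla_y\Psi(y,\mu)\,\zeta_E>0\qquad\text{for all } y\in C_\mu\cap(E+N_E). \tag{15}$$

On $C_\mu$, write $G(y)=q_0+\mu\gamma+\theta(y)d$. The equation $R=0$ is equivalent to

$$y\in C_\mu,\qquad \theta(y)+\Psi(y,\mu)=t(x,\xi).$$

The derivative of $\theta+\Psi$ along $\zeta_E$ is the quantity in (15). So $\theta+\Psi$ is strictly increasing along the connected curve $C_\mu$. It is onto $\mathbb R$, because $\theta$ is onto and $\Psi$ is bounded. Thus $R=0$ has exactly one solution $\tilde y$.

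At most two pieces of $R$ are active at $\tilde y$, and their Jacobians in $y$ differ by a matrix of rank at most one. The determinant is affine on the segment between them. By (15), $\pi_y\partial R$ is nonsingular at $\tilde y$. Clarke's implicit function theorem [2, section 7.1] now gives part (iv) of Definition 4.1.

Finally, fix $(x,\xi)$ and put $q:=q(x,\xi)$. Consider the points $q+\mu\gamma'$, where $\mu>0$ is small and $\gamma'$ lies in a small open ball about $\gamma$. By the choice of $\gamma$, they form a connected open set disjoint from $\mathcal A$. On this set $G^{-1}$ is single-valued and locally affine, and hence affine. By (14),

$$G(\tilde y)=q+\mu(\gamma+o(1)),$$

so $\tilde y$ converges as $\mu\downarrow0$. ∎

Theorem 4.3 supplies three things that [13] takes as hypotheses: a regularization, the nonsingularity in Assumption 3.7 there, and the limit in Theorem 2.4 there. The projection of that limit onto $\Upsilon$ is a measurable selection for (1). The selection may jump as $x$ varies. We therefore make no claim about the bounds, uniform in $\mu$, that [13] uses to prove convergence of stationary points.

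## 5. Examples and remarks.

On a box, every $P_0$-matrix is a limit of $P$-matrices. The first example shows that this is false on other polytopes.

*Example* 5.1. Let $\mathbf 1=(1,1,1,1)^T$, and let

$$\Upsilon=[0,1]^4+[0,1]\,\mathbf 1,\qquad M=\begin{pmatrix}1&3&0&-4\\0&1&3&-4\\3&0&1&-4\\0&0&0&0\end{pmatrix}.$$

The subspaces $L_E$ are exactly the spans of the subsets of $\{e_1,e_2,e_3,e_4,\mathbf 1\}$. Since $e_4^TM=0$ and $M\mathbf 1=0$, we have $\delta_E=0$ whenever $L_E$ contains $e_4$ or $\mathbf 1$. The other face determinants are principal minors of the leading $3\times3$ block, and they equal $1$ or $28$. So $M$ is a $P_0$-matrix on $\Upsilon$.

Let $M'$ be any matrix, with last row $\lambda^T$. If the columns of $[V\ \ e_4]$ form a basis of $L_E$, then the determinant of $M'$ on $E$ is a positive multiple of $\lambda^T\kappa_V(M')$, where

$$\kappa_V(M'):=\det(V^TM'V)\,e_4-V\operatorname{adj}(V^TM'V)\,V^TM'e_4.$$

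Take for $V$ the empty matrix, $e_1$, $e_2$, $e_3$, and $[e_1\ \ \mathbf 1]$. At $M'=M$ the five vectors $\kappa_V$ are

$$e_4,\qquad e_4+4e_1,\qquad e_4+4e_2,\qquad e_4+4e_3,\qquad -4\cdot\mathbf 1.$$

They span $\mathbb R^4$ and sum to zero, so the origin is interior to their convex hull. This remains true for all $M'$ near $M$. For each such $M'$, one of the five numbers $\lambda^T\kappa_V(M')$ is therefore nonpositive.

By Robinson's theorem, no matrix near $M$ has a homeomorphism as its normal map. In particular, this applies to $M+\mu I$ for small $\mu$. Theorems 3.4 and 4.3 nevertheless apply to $M$. ∎

The next example shows that Theorem 3.4 depends on the structure of the normal map, and not only on the signs of its determinants.

*Example* 5.2. Define a piecewise affine map of $\mathbb R^2$ by

$$\hat G(y)=\big(y_1-\Pi_{[-1,1]}(y_1),\ \ y_2+3\max\{0,1-|y_1|-|y_2|\}\big).$$

The difference $\hat G(y)-y$ is bounded, and every piece has determinant $0$ or $1$. Almost every point has exactly one preimage. Yet $\hat G^{-1}(0,2)$ is the disjoint union of the segment $[-1,1]\times\{2\}$ and the closed curve $3|y_1|+3|y_2|-y_2=1$. ∎

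*Example* 5.3. Boundedness of $\Upsilon$ cannot simply be omitted. For $\Upsilon=\mathbb R\times[0,1]$ and $M=\operatorname{diag}(0,-1)$, all face determinants vanish. For $q=(0,-1/2)^T$, the solution set consists of the three lines $z_2=0$, $z_2=1/2$, and $z_2=1$. ∎

Two questions remain open. The descent in Lemma 3.1 gives no control of the fundamental group, so we do not know whether the solution sets are always contractible. The proof of Theorem 4.3 uses the linear order of the curve $C_\mu$, so we do not know whether the determinant condition guarantees a regularization when $q(x,\xi)$ ranges over a set of higher dimension.
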